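# Chaos and Asymptotically Independent Outbreaks in a Lotka–Volterra Predator-Prey Model with Long Time Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Lotka–Volterra predator-prey model with delayed self-limitation of the prey and no self-limitation of the predator, assuming that the unharvested model has a positive equilibrium. If the interaction between the species has any fixed positive lag, the model is chaotic for every sufficiently long self-limitation delay, whatever the other parameters. Without an interaction lag the same holds when the equilibrium prey density is at least 95% of the carrying capacity. Chaos here means positive topological entropy and infinitely many periodic solutions. It persists under constant harvesting that is sufficiently small in terms of the delay. For the unharvested model with a fixed positive lag, we also prove that suitable random initial states produce predator outbreaks whose rescaled logarithmic sizes become independent, with an explicit distribution, as the delay tends to infinity.

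**Key Words:** Predator-prey, Time delay, Harvesting rate, Relaxation oscillation, Chaos, Limit law.

## 1. Introduction

May [9] proposed a predator-prey model in which the prey responds to its own density after a delay. Martin and Ruan [8] combined such delays with constant harvesting of the prey. Toaha and Abu Hassan [13], whose article is our starting point, harvested both species in May's model. They showed that the equilibrium can lose and regain stability as the delay increases, and they suggested adding further delays, as in the model of Bartlett [1]. Their analysis is local. It does not tell us what the populations do once the equilibrium has become unstable.

The rigorous global results known to us mainly concern stability and periodic solutions. For example, Song and Wei [12] continued the Hopf branches globally in a model of May's type; Ruan [11] surveys the subject. Nakaoka, Saito and Takeuchi [10] observed chaos numerically when the self-limitation of both species is delayed. Chaos has been proved for delay equations with specially constructed nonlinearities, for instance by Lani-Wayda and Walther [6]. In the opposite direction, the Poincaré–Bendixson theorem of Mallet-Paret and Sell [7] excludes chaos for the delayed logistic equation alone. It also excludes chaos for the unharvested predator-prey model when only the interaction is delayed.

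The work closest to ours in method is that of Kashchenko [5]. He reduced the relaxation oscillations of a different predator-prey system, with a delayed logistic term for each species, to one-dimensional maps. We use this idea, together with the shape of the delayed logistic pulse described by Fowler [3].

The objective of this paper is to prove that a long delay produces chaos in the model of [9, 13] and in its extension by interaction lags. We know of no earlier proof for these equations. Theorem 2 finds the return map of the large oscillations explicitly. Theorem 3 shows that the numbers of prey cycles between predator outbreaks can be prescribed freely within a finite range. It applies to all sufficiently long delays and sufficiently small harvest rates, provided that either the interaction has a lag or the equilibrium prey density is close to the carrying capacity. Theorem 6 treats typical large oscillations of the unharvested model with a fixed positive lag, and shows that successive outbreaks are asymptotically independent.

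## 2. The Predator-Prey Model and Its Cycles

The model is

$$
\begin{aligned}
\dot x(t)&=x(t)\big(r-bx(t-\tau)-\alpha y(t-\sigma_1)\big)-H_x,\\
\dot y(t)&=y(t)\big(-c+\beta x(t-\sigma_2)\big)-H_y,
\end{aligned}\tag{2.1}
$$

where $r,b,\alpha,c,\beta>0$ and the delays and harvest rates are nonnegative. The model of [13] is the case $\sigma_1=\sigma_2=0$.

Take $(b/r)x(t/r)$ and $(\alpha/r)y(t/r-\sigma_1)$ as new unknowns, write $\tau$ for $r\tau$, and put $\sigma=r(\sigma_1+\sigma_2)$. Then

$$
\dot x=x\big(1-x(t-\tau)-y\big)-h_1,\qquad \dot y=\gamma y\big(x(t-\sigma)-\kappa\big)-h_2,\tag{2.2}
$$

where $\gamma=\beta/b$, $\kappa=bc/(r\beta)$, $h_1=bH_x/r^2$ and $h_2=\alpha H_y/r^2$. The unharvested model has a positive equilibrium exactly when $\kappa<1$. In that case $\kappa$ is the ratio of the equilibrium prey density to the carrying capacity.

Throughout, $\gamma>0$ and $\kappa\in(0,1)$ are fixed, and $0\le\sigma\le2\tau$. Put

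$$\Lambda=e^{\tau},\qquad \eta=1-\kappa,\qquad u=\log x,\qquad v=\log y.$$

All limits are taken as $\tau\to\infty$. The positive constants $C,c_1$ do not depend on $\tau$ and may change from line to line.

The state at time $t$ is the pair $(\varphi,z)$, where $\varphi(s)=u(t+s)$ for $-2\tau\le s\le0$ and $z=-v(t)/(\gamma\Lambda)$. Thus $z$ measures how rare the predator is. Let

$$\mathcal K=\{\varphi\text{ Lipschitz}:\ \varphi(0)=0,\ \ 1-\Lambda^{-1/2}\le\varphi'\le1\text{ a.e.}\},\qquad \Sigma=\mathcal K\times(0,\infty).$$

The set $\mathcal K$ is compact and convex in $C[-2\tau,0]$.

A *cycle* is a piece of a solution from a state in $\Sigma$, at time $0$ say, to its first return to $\Sigma$, at time $T$. We write $R(\varphi,z)=(\hat\varphi,\hat z)$ for the return map and put

$$F(t)=\int_0^ty,\qquad X=\frac1\Lambda\int_0^Tx,\qquad Y=\frac{F(T)}\Lambda,\qquad M=\max_{[0,T]}y.$$

A cycle is an *outbreak* if $M>1$.

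**Lemma 1.** *Let $h_1=h_2=0$ and $a>0$. For all large $\tau$, the map $R$ is defined and continuously differentiable on $\mathcal K\times[a,\infty)$. Uniformly on this set and in $\sigma$,*

$$\hat z=z-\eta X+\kappa Y+O(\Lambda^{-1}),\tag{2.3}$$

$$\log M=\gamma\Lambda(X-z)+O(\tau),\qquad \log(\Lambda Y)=\gamma\Lambda(X-z)+O(\tau).\tag{2.4}$$

*Proof.* We follow the solution through three stages.

*The boom.* We have $x(t)\le2e^t$ for all $t\ge-2\tau$. On $[0,\tau/2]$ this gives $v\le-\gamma a\Lambda+2\gamma\sqrt\Lambda$ and $\int_0^tx(s-\tau)\,ds=o(1)$. Hence $x(t)=(1+o(1))e^t$ uniformly on $[-2\tau,\tau/2]$. Write

$$x(t)=\xi(t)e^{-F(t)},\qquad \xi(t)=\exp\Big(t-\int_0^tx(s-\tau)\,ds\Big).$$

For $t=\tau+\theta$ with $-\tau\le\theta\le\tau/2$, the last integral equals $(1+o(1))(e^\theta-e^{-\tau})$. Therefore, locally uniformly in $\theta$,

$$\frac{\xi(\tau+\theta)}{\Lambda}\to\rho(\theta):=\exp(\theta-e^\theta),\qquad \frac{\dot\xi(\tau+\theta)}{\Lambda}\to\rho'(\theta).\tag{2.5}$$

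On $[-\tau,\tau/2]$ both quotients are dominated by the integrable function $C(1+e^\theta)\exp(\theta-e^\theta/2)$. In particular, $\int_0^{3\tau/2}x\le(1+o(1))\Lambda$.

*The crash.* Put $t_1=4\tau$. The formula for $\xi$ gives $u\le-\sqrt\Lambda/2$ on $[3\tau/2,t_1]$. Also $v(t_1)\le2\gamma\Lambda$. Let $t_2$ be the first time $t\ge t_1$ with $y\le1$, and let $t_3$ be the first time $t\ge t_1$ with $x=\Lambda^{-50}$. Between $t_1$ and $t_3$ we have

$$-\gamma\kappa\le\dot v\le-\gamma\kappa/2.$$

Since $u$ decreases while $y>1$, it follows that $t_2<t_3$, $t_2=O(\Lambda)$ and $u(t_2)\le-\sqrt\Lambda/2$. From time $t_2+C$ until $t_3$ we have $\dot u\ge1/2$, so $t_3$ is finite. Since $\dot u\le1$, we have $t_3-t_2\ge\sqrt\Lambda/3$. Consequently $y\le e^{-c_1\sqrt\Lambda}$ on $[t_3-2\tau,t_3]$.

*The recovery.* After $t_3$, as long as $x\le1$ and $t\le t_3+70\tau$, we have $\dot v\le\gamma$, and hence $y\le\Lambda^{-50}$. If also $\dot u\ge3/4$ on $[t_3,t]$, then $x(t-\tau)\le\Lambda^{-3/4}$, which gives the stronger bound

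$$1-2\Lambda^{-3/4}\le\dot u(t)\le1.\tag{2.6}$$

By continuity, (2.6) holds until $x$ reaches $1$, at a time $T\in[t_3+50\tau,t_3+51\tau]$. The state at time $T$ lies in $\Sigma$.

There is no earlier return. A return at a time $t\in(0,3\tau/2]$ would require both $\dot u>0$ on $[0,t]$ and $u(t)=u(0)$, and on $[3\tau/2,T)$ we have $u<0$. Since $\dot u(T)>0$ and $T>2\tau$, the return time is continuous and $R$ is locally the restriction of a $C^1$ Poincaré map [2, Chapter XIV].

The three stages also give

$$\int_{3\tau/2}^Tx=O(1),\qquad X\le1+o(1),\qquad C^{-1}y(t_1)\le\Lambda Y\le C\tau M.\tag{2.7}$$

Integrating the equations for $u$ and $v$ over $[0,T]$, we obtain

$$T=\Lambda(X+Y)+O(1),\qquad \Lambda(z-\hat z)=\Lambda X-\kappa T+O(1).$$

This proves (2.3). Finally, $v\le\gamma\Lambda(X-z)+O(1)$ on $[0,T]$, while $v(t_1)=\gamma\Lambda(X-z)+O(\tau)$. Together with (2.7), this proves (2.4). □

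## 3. The Model with Long Time Delay

Define the continuous function

$$\Phi(z)=\begin{cases}\kappa z-(1-z)\log(1-z),&0<z<1,\\ z-\eta,&z\ge1,\end{cases}$$

and, for $0<z<1$, the function

$$\Psi_\sigma(z)=(1-z)-(1-z)^{e^\sigma}.$$

For $\sigma>0$, the value $\Psi_\sigma(z)$ is positive and increases with $\sigma$.

**Theorem 2.** *Let $h_1=h_2=0$ and fix $a,\varepsilon,\sigma_0>0$. The following hold as $\tau\to\infty$, uniformly in $\varphi\in\mathcal K$ and in the indicated values of $z$ and $\sigma$.*

1. *If $z\ge1+\varepsilon$, then $\hat z=z-\eta+o(1)$ and $M\le\exp(-\gamma\Lambda(z-1)/2)$.*
2. *If $\sigma=0$ and $z\ge a$, then $\hat z=\Phi(z)+o(1)$.*
3. *If $\sigma_0\le\sigma\le2\tau$ and $a\le z\le1-\varepsilon$, then both $\log\hat z$ and $\log M$ equal $\gamma\Lambda(\Psi_\sigma(z)+o(1))$.*

*Proof.* It suffices to argue along sequences on which $z$ converges in $[a,\infty]$ and $\sigma$ converges in $[0,\infty]$. We denote the limits by the same letters. Put

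$$P(\theta)=\int_{-\infty}^\theta\rho=1-\exp(-e^\theta).$$

Define $\theta_z$ by $P(\theta_z)=z$ if $z<1$, and put $\theta_z=\infty$ otherwise. Let $\theta_*=\theta_z+\sigma$.

The function $E(\theta)=e^{-F(\tau+\theta)}$ is decreasing and takes values in $(0,1]$. Uniformly for $-\tau\le\theta\le\tau/2$,

$$\frac{v(\tau+\theta)}{\gamma\Lambda}=-z+\int_{-\tau}^{\max(\theta-\sigma,-\tau)}\frac{\xi(\tau+s)}{\Lambda}E(s)\,ds+o(1).\tag{3.1}$$

We claim that

$$E(\theta)\to1\quad(\theta<\theta_*),\qquad E(\theta)\to0\quad(\theta>\theta_*).\tag{3.2}$$

If $\theta<\theta_*$, then $P(\theta-\sigma)<z$. By (2.5) and (3.1), $y\le e^{-c_1\Lambda}$ on $[0,\tau+\theta]$. This proves the first limit.

Suppose that $\theta>\theta_*$ and that $E(\theta)\ge c_1$ along a subsequence. For $\theta'\in(\theta_*,\theta]$, the first limit and the monotonicity of $E$ show that the right side of (3.1), evaluated at $\theta'$, is at least

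$$c_1\big(P(\theta'-\sigma)-P(\theta_z)\big)-o(1).$$

Thus $y\to\infty$ on an interval of fixed length ending at $\tau+\theta$. This forces $E(\theta)\to0$, a contradiction, and (3.2) follows.

By dominated convergence and (2.7),

$$X\to P(\theta_*)\ge\min(z,1).\tag{3.3}$$

If $z\ge1+\varepsilon$, then $X\to1$. Hence (2.4) gives the bound on $M$ and shows that $Y\to0$. Now (2.3) proves part 1.

Next let $\sigma=0$. By part 1 we may assume that the limit of $z$ is at most $1$. The predation terms cancel in the identity

$$\frac{d}{dt}\Big(x+\frac y\gamma\Big)=x\big(1-x(t-\tau)\big)-\kappa y=\dot\xi e^{-F}-\kappa y.$$

Integrate over $[0,T]$. The boundary terms are $O(1)$. So is the integral of $x(1-x(t-\tau))$ over $[3\tau/2,T]$, by the estimates of the crash and (2.7). Using (2.5) and (3.2), we get

$$\kappa Y\to\int_{-\infty}^{\theta_z}\rho'=-(1-z)\log(1-z),$$

with the value $0$ at $z=1$. Since $X\to z$, (2.3) proves part 2.

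In part 3, we have $X-z\to P(\theta_z+\sigma)-z=\Psi_\sigma(z)>0$, where $\Psi_\infty(z)=1-z$. The assertion follows from (2.3) and (2.4). □

## 4. The Model with Long Time Delay and Small Constant Harvesting

**Theorem 3.** *Fix $\gamma>0$, $\kappa\in(0,1)$ and an integer $N\ge2$. Assume one of the following:*

*(a) $\sigma_0\le\sigma\le2\tau$, where $\sigma_0>0$ is fixed;*

*(b) $\sigma=0$ and $-\log(1-\kappa)>N+\kappa$.*

*There is $\tau_0$ such that, for every $\tau\ge\tau_0$ and every such $\sigma$, there is $h_0>0$ with the following property. If $0\le h_1,h_2\le h_0$, then:*

1. *For every sequence $(n_j)_{j\in\mathbb Z}$ in $\{1,\dots,N\}$, system (2.2) has a solution on $\mathbb R$, made of cycles, whose $(j+1)$-st outbreak occurs exactly $n_j$ cycles after its $j$-th outbreak. Both populations are bounded and bounded away from zero.*
2. *Every periodic sequence is realized by a periodic solution.*
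3. *The semiflow has a compact invariant set with positive topological entropy.*

*Condition (b) holds with $N=2$ whenever $\sigma=0$ and $0.95\le\kappa<1$.*

*Proof.* We use covering relations in the sense of [14], and give the short argument needed in our infinite-dimensional setting.

Choose $0<\delta<\eta/3$. For $0\le k\le N-1$ put

$$\delta_k=(k+1)\delta/N,\qquad I_k=[\,\kappa+k\eta+3\delta-\delta_k,\ \ 1+k\eta+\delta_k\,].$$

These intervals are disjoint and lie in $[\kappa+2\delta,\,1+(N-1)\eta+\delta]$. For $k\ge1$ they lie in $[1+2\delta,\infty)$. The left endpoint of $I_0$ is less than $1$. In case (b),

$$\Phi(\kappa)=1+\eta(-\log\eta-\kappa-1)>1+(N-1)\eta.$$

In that case we take $\delta$ so small that $\Phi$ maps the left endpoint of $I_0$ above all the $I_k$.

First let $h_1=h_2=0$. For large $\tau$, Theorem 2 gives the following for every $\varphi\in\mathcal K$.

- For $k\ge1$, the value $\hat z$ lies strictly below $I_{k-1}$ at the left endpoint of $I_k$, and strictly above $I_{k-1}$ at the right endpoint.
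- The value $\hat z$ lies strictly above all the $I_k$ at the left endpoint of $I_0$. At the right endpoint it equals $\kappa+\delta_0+o(1)$, which is strictly below all of them.
- If $z\in I_k$ with $k\ge1$, then $M<1/2$.

We also have $M>2$ whenever $z\in I_0$ and $\hat z\ge\kappa+3\delta/2$. Indeed, (2.3) and (3.3) then give

$$\kappa Y\ge\hat z-z+\eta\min(z,1)-o(1)\ge\delta/2-o(1),$$

so $M\ge c_1\Lambda/\tau$ by (2.7).

Now fix $\tau$ and $\sigma$. The set $\mathcal K\times\bigcup_kI_k$ is compact, its solutions are positive, and their returns are transversal. For small $h_1,h_2\ge0$, the return therefore persists and depends continuously on the state and the harvest rates. We still have $\hat\varphi\in\mathcal K$: harvesting preserves $\dot u\le1$, and the lower bound in (2.6) is strictly larger than the one required. The three listed properties persist. Moreover, a cycle with $z\in I_0$ and $\hat z\in\bigcup_kI_k$ is still an outbreak.

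Call a sequence $(k_i)$ in $\{0,\dots,N-1\}$ admissible if $k_{i+1}=k_i-1$ whenever $k_i\ge1$. Suppose that $(k_i)$ is admissible and has period $m$. Put $s_i=1$ if $k_i\ge1$ and $s_i=-1$ if $k_i=0$. Let $\pi_i$ be the nearest-point projection of $\mathbb R$ onto $I_{k_i}$. With indices taken modulo $m$, the formula

$$(\varphi_i,z_i)_i\longmapsto\Big(\hat\varphi_{i-1},\ \pi_i\big(z_i-s_i(\hat z_i-z_{i+1})\big)\Big)_i$$

defines a continuous self-map of the compact convex set $\prod_i(\mathcal K\times I_{k_i})$. By Schauder's theorem it has a fixed point.

At an endpoint of $I_{k_i}$, the displacement $-s_i(\hat z_i-z_{i+1})$ points strictly into the interval. So at the fixed point each $z_i$ is interior, and therefore $\hat z_i=z_{i+1}$. This gives a periodic orbit of $R$ with itinerary $(k_i)$.

Periodic admissible sequences are dense among all admissible sequences. By compactness, every admissible sequence is the itinerary of a full orbit of $R$. The outbreaks on this orbit are exactly the cycles with $k_i=0$. This proves parts 1 and 2.

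The states on these full orbits form a compact set, on which $R$ has the admissible subshift as a factor. This subshift has entropy at least $\log((1+\sqrt5)/2)$. The first return time is continuous and bounded on the set, so the semiflow has positive entropy on the union of the corresponding cycles. This proves part 3.

The last assertion holds because $-\log(1-\kappa)-\kappa$ is increasing and $\log20>2.95$. □

**Example 4.** Take $r=3.5$, $b=0.04$, $\alpha=1$, $c=0.3$ and $\beta=0.05$, the growth and interaction parameters of [13, Example 6]. Then $\kappa=12/175$. By case (a), any fixed positive interaction lag gives chaos for all long delays and sufficiently small harvest rates. The same is true if the three delays in (2.1) are equal and long.

Without an interaction lag the limit map is not chaotic for these parameters. Indeed, for $\kappa\le1/2$ its maximum on $(0,1]$, which is $\kappa+e^{-1-\kappa}$, lies below its critical point $1-e^{-1-\kappa}$. Every orbit of $\Phi$ thus enters an invariant interval on which $\Phi$ is increasing and concave, and converges to the positive fixed point.

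Harvesting in proportion to the stock changes this. An additional term $-ey$ in the predator equation, with effort $e$, replaces $c$ by $c+e$. For $3.86\le e<4.075$ we have $0.95<\kappa<1$, and case (b) applies.

## 5. The Sizes of Successive Outbreaks

The solutions in Theorem 3 could be exceptional. To describe typical cycles we need the derivative of $R$. In this section $h_1=h_2=0$, the lag $\sigma>0$ is fixed, and $\Psi=\Psi_\sigma$.

We use the coordinates $(\varphi,v)$ for tangent vectors. The *slope* of a vector $(p,q)$ is $\omega=\|p\|_\infty/|q|$. Its image under $DR$ is denoted by $(\hat p,\hat q)$, with slope $\hat\omega$.

**Lemma 5.** *Suppose that $q=1$ and $\omega\le\Lambda^{-10}$. For large $\tau$ the following hold uniformly.*

1. *For $z\ge1+\varepsilon$, with $\varepsilon>0$ fixed,*
$$\hat q=1+O(\Lambda^3\omega+\Lambda^{-40}e^{-z}),\qquad \hat\omega\le\omega/2+\Lambda^{-40}e^{-z}.$$
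2. *For $z$ in a compact subset of $(0,1)$ on which $\Psi'\ne0$,*
$$\hat q=(1+o(1))\,\gamma\Lambda\,\hat z\,\Psi'(z),\qquad \hat\omega\le\Lambda^{-10}.$$

*Proof.* The variational equations are

$$\dot p=-x(t-\tau)p(t-\tau)-yq,\qquad \dot q=\gamma x(t-\sigma)p(t-\sigma),\tag{5.1}$$

with $p(0)=0$ and $q(0)=1$. We begin with two estimates that are used in both parts.

*While the predator is rare.* Suppose that $t\le T$ and $F(t)\le\Lambda^{-10}$. The integral of $x(s-\tau)$ is $O(1)$ over $[0,\tau]$ and over $[3\tau,T]$. It is $O(\Lambda)$ over each of $[\tau,2\tau]$ and $[2\tau,3\tau]$. The method of steps up to time $3\tau$, followed by Gronwall's inequality, gives

$$\sup|p|\le C\Lambda^2\big(\omega+F(t)\sup|q|\big),$$

with suprema over $[0,t]$. Also $|q-1|\le C\Lambda(\omega+\sup|p|)$. Hence

$$|p|\le C\Lambda^2(\omega+F(t)),\qquad |q-1|\le C\Lambda^3(\omega+F(t))\tag{5.2}$$

on $[0,t]$. Because of the lag, the second bound holds up to time $\min(t+\sigma,T)$.

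*During the recovery.* Let $B$ and $Q$ be the maxima of $|p|$ and $|q|$ on $[t_3-3\tau,t_3]$. Let $\mu\le\Lambda^{-50}$ be the maximum of $y$ on $[t_3-2\tau,T]$, and put

$$\Delta=\tau(\Lambda^{-50}B+\mu Q).$$

The pair $(\dot u,\dot v)$ solves (5.1) for $t>2\tau$. On $[t_3-2\tau,t_3]$ it equals $(1,-\gamma\kappa)+O(\Lambda^{-50})$, and there $|\dot p|\le\Lambda^{-50}B+\mu Q$. Subtract from $(p,q)$ the multiple of $(\dot u,\dot v)$ that makes the first component vanish at $t_3$. The first component of the difference is then $O(\Delta)$ on $[t_3-2\tau,t_3]$.

On $[t_3,T]$ the coefficients in (5.1) have bounded integrals, and the integral of $y$ is at most $51\tau\mu$. By Gronwall's inequality, the second component of the difference stays $O(B+Q)$. It follows that the first component stays $O(\Delta)$, and then that the second changes by only $O(\Delta)$. The final projection onto the section changes both by $O(\Delta)$. Thus

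$$\|\hat p\|_\infty=O(\Delta),\qquad \hat q=q(t_3)+\gamma\kappa\,p(t_3)+O(\Delta).\tag{5.3}$$

*Part 1.* By Theorem 2 and (2.7), both $F(T)$ and $\tau M$ are at most $\Lambda^{-50}e^{-z}$. The assertions follow from (5.2), with $t=T$, and (5.3).

*Part 2.* We again argue along a sequence on which $z$ converges. Put $t_*=\tau+\theta_*$ and $W=[t_*-\sigma/3,\,t_*+\sigma/3]$. At the left end of $W$ we have $F\le e^{-c_1\Lambda}$. By (5.2), $p=O(\Lambda^{-8})$ before $W$, and $q=1+o(1)$ up to the right end of $W$. Since $x(t-\tau)$ is bounded on $W$, we obtain

$$p=-(1+o(1))F+O(\Lambda^{-8})\quad\text{on }W.$$

For $|\theta-\theta_*|\le\sigma/2$, formulas (2.5) and (3.2) give

$$\dot v(\tau+\theta)=\gamma\Lambda\big(\rho(\theta-\sigma)+o(1)\big).$$

By (3.1), $F(t_*-\sigma/2)$ is exponentially small in $\Lambda$ compared with $y$ on $W$. Integrating $y=e^v$, we therefore find, uniformly on $W$,

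$$F(\tau+\theta)=(1+o(1))\frac{y(\tau+\theta)}{\gamma\Lambda\rho(\theta-\sigma)}.$$

Up to an error of total mass $o(1)$, it follows that on $W$

$$\gamma xp\,dt=-(1+o(1))\frac{\rho(\theta)}{\rho(\theta-\sigma)}\,e^{-F}dF.\tag{5.4}$$

By (3.2), the measure $e^{-F}dF$ converges to the unit mass at $\theta_*$. The corresponding weight is

$$\frac{\rho(\theta_*)}{\rho(\theta_z)}=e^\sigma(1-z)^{e^\sigma-1}=1+\Psi'(z).$$

At the right end of $W$ we have $F\ge e^{c_1\Lambda}$. Since $u\le t-F$, from then until time $\Lambda^2$ we have $x\le\exp(-e^{c_1\Lambda}/2)$, and moreover $t_3>\Lambda^2+3\tau$. Put $G(t)=\int_{-2\tau}^tx|p|$. Equations (5.1) and (2.4) give

$$|q|\le1+\gamma G,\qquad |p|\le G+F(1+\gamma G)\le e^{C\Lambda}(1+G).$$

By (5.4), $G=O(1)$ at the right end of $W$. Since $\dot G=x|p|$, it increases by only $o(1)$ from there to time $\Lambda^2$. Hence $q$ is bounded on $[0,\Lambda^2]$. Furthermore, for each fixed $\varepsilon>0$,

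$$q\to-\Psi'(z)\quad\text{uniformly on }[t_*+\sigma+\varepsilon,\Lambda^2].$$

By (3.1) and (2.4), the part of $F(T)$ accumulated before $t_*+\sigma-\varepsilon$ is $o(F(T))$. Since $\dot y\ge-\gamma\kappa y$, the part accumulated within $\varepsilon$ of $t_*+\sigma$ is $O(\varepsilon F(T))$. The part accumulated after $\Lambda^2$ is $o(1)$. Integrating the first equation in (5.1) and letting $\varepsilon\to0$, we get

$$p(\Lambda^2)=(\Psi'(z)+o(1))F(T).$$

On $[\Lambda^2,t_3]$ the coefficients in (5.1) have total integral $o(1)$. Thus $p(t_3)$ satisfies the same formula, $q(t_3)=o(F(T))$, and $B,Q=O(F(T))$. By (2.3), $\kappa F(T)=(1+o(1))\Lambda\hat z$. Part 2 now follows from (5.3). □

**Theorem 6.** *Fix $\gamma>0$, $\kappa\in(0,1)$ and $\sigma>0$, and let $h_1=h_2=0$. For each $\tau$ choose any $\varphi\in\mathcal K$. Start (2.2) at $(\varphi,Z_0)$, where $Z_0$ is random with a fixed probability density on $(0,1)$. Let $Z_j$ be the value of $z$ at the start of the $j$-th outbreak after the initial cycle, and let $M_j$ be the maximum of $y$ in that outbreak.*

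*For each fixed $n$, these variables are defined for $j\le n$ with probability tending to one as $\tau\to\infty$, and*

$$(Z_0,Z_1,\dots,Z_n)\longrightarrow(Z_0,U_1,\dots,U_n)\quad\text{in distribution}.$$

*Here the $U_j$ are uniform on $(\kappa,1)$ and are independent of one another and of $Z_0$. Consequently,*

$$\Big(\frac{\log M_j}{\gamma e^\tau}\Big)_{j=1}^n\longrightarrow\Big((1-U_j)-(1-U_j)^{e^\sigma}\Big)_{j=1}^n\quad\text{in distribution}.$$

*Proof.* The argument is a form of the method of arbitrary functions of Poincaré and Hopf [4]. Call a $C^1$ curve $z\mapsto(\varphi_z,z)$ in $\Sigma$ *flat* if its slope is at most $\Lambda^{-10}$. Along such a curve, $d\hat z/dz=\hat q$.

Let $J\subset(0,1)$ be a compact interval on which $\Psi'\ne0$, and let $I\subset(\kappa,1)$ be a compact interval. We claim that, for every flat curve over $J$, there are disjoint subintervals of $J$ of total length at least

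$$\big(|I|/\eta-o(1)\big)|J|$$

with the following property. Passage to the next outbreak maps each of them onto a flat curve over $I$, with a derivative that is constant up to a factor $1+o(1)$. The errors are uniform over the curves.

Fix a large integer $m$. By part 2 of Lemma 5, $\hat z$ is monotone along the curve and $|d\hat z/dz|\to\infty$. Apart from a remainder of length $o(1)$, divide $J$ into pieces whose images have length $m\eta$. On each piece, $z$ varies by $o(1)$ and $\hat z$ varies by a factor $1+o(1)$. So the derivative is constant up to a factor $1+o(1)$, and the image is a flat curve.

Iterate this curve until its lower endpoint lies in $[2,3)$. By Theorem 2, each step decreases $z$ by an amount between $\eta/2$ and $1$. Hence the sum of $e^{-z}$ along each orbit is bounded, however many steps there are. Part 1 of Lemma 5 then shows that all the curves are flat, that the slopes have sum $O(\Lambda^{-10})$, and that the product of the derivatives is $1+O(\Lambda^{-7})$.

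We arrive at a flat curve over an interval of length $m\eta+o(1)$ in $[2,m+4]$. Choose a compact interval $I'\subset(\kappa,1)$ containing $I$ in its interior. Our interval contains at least $m-2$ of the translates $I'+k\eta$. Apply part 1 of Theorem 2 and part 1 of Lemma 5 a bounded number of times. Each of these translates then contains an interval that is mapped onto a flat curve over $I$, with derivative $1+o(1)$ and with no outbreak on the way. The next cycle is an outbreak, by part 3 of Theorem 2.

These subintervals occupy a fraction at least $(m-2)|I|/(m\eta)-o(1)$ of $J$. Since $m$ is arbitrary, the claim follows.

The initial curve has slope zero, and $\Psi'$ has exactly one zero in $(0,1)$. Let $J_0\subset(0,1)$ and $J_1,\dots,J_n\subset(\kappa,1)$ be compact intervals avoiding this zero. Apply the claim $n$ times, and approximate the density of $Z_0$ in $L^1$ by step functions. This gives

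$$\liminf_{\tau\to\infty}\ \mathbb P(Z_j\in J_j\text{ for }0\le j\le n)\ \ge\ \mathbb P(Z_0\in J_0)\prod_{j=1}^n\frac{|J_j|}{\eta}.$$

Under the proposed limit law, every open set can be exhausted in measure by finite disjoint unions of such boxes. The first convergence follows. The second follows from it and from part 3 of Theorem 2. □

## 6. Discussion

The mechanism can be described without formulas. Each boom of the prey makes the predator less rare by an almost fixed amount on the logarithmic scale. During one of the booms the predator becomes abundant and destroys its food. It then starves for a time that depends sensitively on the moment at which this happened. Without an interaction lag, the dependence is given by $\Phi$, and it is steep enough for chaos when $\kappa$ is close to $1$. With a lag, the predator continues to multiply after the prey has gone. The dependence is then exponential, and no restriction on $\kappa$ is needed.

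The results have limits. We have not estimated $\tau_0$. The populations become extremely small between booms, so the admissible constant harvest $h_0$ is also extremely small. Theorem 3 therefore says nothing about the particular delays and quotas simulated in [13]. Theorem 6 concerns a fixed number of outbreaks as the delay grows. It does not prove that typical solutions remain chaotic for all time at a fixed delay. It would be interesting to decide whether they do for a set of delays of positive measure.
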